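\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{\bf How Well Does an Arena Sort Its Players?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In the arena without fluctuations of Zhang and Sun, players with equal win--loss records are paired at random and the stronger one wins. We compare a player's score with the score that a perfect sorting would award. First, the error has doubly exponential tails, uniformly in the number of rounds. Second, the posterior strength has a limit law for every limiting proportion of wins. These laws interpolate between the exponential laws of a minimum and a maximum, and the central one is explicit. Third, the proportion of players who receive exactly the deserved score tends to $\sqrt3-1$. Fourth, when $2^t$ players play $t$ rounds, the largest error is $\log_2t-2\sqrt{\log_2t}+O(1)$ with probability tending to one.

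\medskip
\noindent{\bf AMS subject classification:} 60F05, 60C05, 62F07.\\
\noindent{\bf Keywords:} arena model, Swiss system, approximate sorting, min--max recursion.

\section{Introduction}

Pairing players with equal scores is the principle of the Swiss system, which has been used in chess since 1895. Its accuracy has been examined mainly by simulation; see \cite{SBC} and the recent account in \cite{CS}. Rigorous results exist for related schemes. Leighton and Plaxton \cite{LP} analysed the butterfly tournament, where two players meet only if their entire sequences of wins and losses agree, and showed that these sequences locate most of the $N$ ranks to within a fractional power of $N$. Inagaki, Khovanova and Luo \cite{IKL}, following \cite{HMP}, studied pairing by equal records as labeled chip-firing. They determined which ranks in a large field can reach a given record under \emph{some} choice of pairs. In the arena model of Zhang and Sun \cite{ZS} the pairs are random. They derived a recursion for the distribution of strength given the record and used it for Bayesian prediction.

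After $t$ rounds this recursion yields polynomials of degree up to $2^t$, from which it is hard to see whether the right players get the right scores. There is, however, an exact benchmark. The number of players with each score is fixed in advance, so every player \emph{deserves} the score obtained by handing these places out in order of strength. This suggests four questions.
\begin{enumerate}[(Q-1)]
\item Does the gap between actual and deserved scores grow with the number of rounds?
\item What does the posterior distribution of strength look like after many rounds?
\item How many players get exactly what they deserve?
\item How large is the worst error in a finite field?
\end{enumerate}

We answer them for the arena without fluctuations; we know of no earlier asymptotic result on them in this setting. Although the scores spread over a range of order $\sqrt t$, fewer than one player in a thousand misses the deserved score by three or more, whatever $t$ is. The rescaled posterior converges to a law that depends only on the limiting proportion of wins. The answer to (Q-3) is $\sqrt3-1$ in the limit. For $N=2^t$ players, the answer to (Q-4) is
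\[
\log_2\log_2N-2\sqrt{\log_2\log_2N}+O(1).
\]

The starting point is that, after any number of rounds, the losers of one score group are stochastically stronger than the winners of the group below. Several other ingredients have precedents. Splitting the players at a threshold and iterating $f^2$ and $2f-f^2$ is the method of \cite{LP}. Distributional recursions were treated as monotone difference schemes in \cite{Hip}, and our limit laws are analogous to the discrete shocks of Jennings \cite{Je}. Limit laws and fixed points of other min--max recursions appear in \cite{ADN,ARS}. Passing from repeated squaring to a $\log\log N$ maximum is familiar from balanced allocations \cite{ABKU}.

Section 2 defines deserved scores and proves the ordering of the groups. Section 3 answers (Q-1)--(Q-3), and Section 4 treats finite fields. Section 5 gives two applications. The longest proof is in Appendix A.

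\section{What are deserved scores}

Only comparisons of strengths matter, so we take the strength $U$ to be uniform on $(0,1)$. A player with $i$ wins and $j$ losses is in \emph{state} $(i,j)$. Let $F_{i,j}$ be the distribution function of strength in this state, and put $H_{i,j}=1-F_{i,j}$. In the infinite arena, a player of strength $u$ in state $(i,j)$ wins the next round with probability $F_{i,j}(u)$. Nobody is eliminated until Section 5.

Let $W_t$ be the \emph{score}, that is, the number of wins in $t$ rounds, and write
\[
w(f)=f^2,\qquad \ell(f)=2f-w(f)=1-w(1-f).
\]
Half of the players in a state win. The winners have distribution function $w(F_{i,j})$ and the losers $\ell(F_{i,j})$. Hence, as in \cite[Theorem 2.1 and Corollary 2.3]{ZS},
\[
b_{i,j}:=\PP(W_{i+j}=i)=\binom{i+j}{i}2^{-i-j},
\]
\begin{equation}\label{rec}
F_{0,0}(u)=u,\qquad F_{i,j}=\frac{i}{i+j}\,w(F_{i-1,j})+\frac{j}{i+j}\,\ell(F_{i,j-1}).
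\end{equation}
By \emph{symmetry} we mean replacing $U$ by $1-U$ and exchanging wins with losses.

Put $S_{i,j}=\PP(W_{i+j}\ge i)$, with $S_{i,-1}=0$, and $a_{i,j}=1-S_{i,j}$. We shall use the binomial identities
\begin{equation}\label{bin}
\frac{b_{i-1,j}}{b_{i,j}}=\frac{2i}{i+j},\qquad \frac{b_{i,j-1}}{b_{i,j}}=\frac{2j}{i+j},\qquad
S_{i-1,j}-S_{i,j}=S_{i,j}-S_{i,j-1}=\frac{b_{i-1,j}}2.
\end{equation}

\begin{defn}
The deserved score $W_t^*$ is the integer $i$ for which $a_{i,j}<U\le a_{i,j}+b_{i,j}$, where $j=t-i$. The error is $W_t-W_t^*$.
\end{defn}

Thus $W_t^*$ is the nondecreasing function of $U$ that has the same law as $W_t$.

\begin{lemma}\label{order}
For all $i,j\ge0$ we have $F_{i+1,j}\le w(F_{i,j})$ and $H_{i,j+1}\le w(H_{i,j})$.
\end{lemma}

\begin{proof}
The maps $w$ and $\ell$ are nondecreasing on $[0,1]$, and
\begin{equation}\label{minimax}
\ell(w(f))\le w(\ell(f)),
\end{equation}
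the difference being $2f^2(1-f)^2$. We show by induction on $i+j$ that
\[
\ell(F_{i,j-1})\le F_{i,j}\le w(F_{i-1,j}),
\]
omitting an inequality if it contains a negative index. When $ij=0$ there is equality. Otherwise, put $f=F_{i-1,j-1}$. The induction hypothesis gives $F_{i,j-1}\le w(f)$ and $F_{i-1,j}\ge\ell(f)$, so
\[
\ell(F_{i,j-1})\le\ell(w(f))\le w(\ell(f))\le w(F_{i-1,j}).
\]
By \eqref{rec}, $F_{i,j}$ is a convex combination of the two ends of this chain.
\end{proof}

For a threshold $u\in(0,1)$, usually omitted from the notation, define
\[
x_{i,j}=\PP(U\le u,\ W_{i+j}>i),\qquad y_{i,j}=\PP(U>u,\ W_{i+j}<i).
\]

\begin{lemma}\label{mass}
We have
\begin{equation}\label{sums}
x_{i,j}=\frac12\sum_{r=1}^{j}b_{i,j-r}\,w(F_{i,j-r}),\qquad
y_{i,j}=\frac12\sum_{r=1}^{i}b_{i-r,j}\,w(H_{i-r,j}),
\end{equation}
\begin{equation}\label{balance}
u-a_{i,j}=b_{i,j}F_{i,j}+x_{i,j}-y_{i,j}.
\end{equation}
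\end{lemma}

\begin{proof}
The event $W_{i+j}>i$ is the disjoint union, over $1\le r\le j$, of the events that the player visits $(i,j-r)$ and wins there. This gives the first sum, and the second is symmetric. For \eqref{balance}, split $\{U\le u\}$ according to whether $W_{i+j}$ is less than, equal to or greater than $i$.
\end{proof}

\section{Errors of scores in the infinite case}

We rescale the strength in state $(i,j)$ so that the players who deserve this state occupy $(0,1]$. The rescaled posterior distribution function is
\[
G_{i,j}(z)=F_{i,j}(a_{i,j}+b_{i,j}z),\qquad z\in\mathbb R.
\]

\subsection{Bounds for every state}

\begin{thm}\label{sandwich}
For all $i,j\ge0$ and $z\in\mathbb R$,
\[
1-e^{-z}\le G_{i,j}(z)\le e^{z-1}.
\]
\end{thm}

\begin{proof}
We drop the subscript $(i,j)$. The claim is trivial unless $u=a+bz\in(0,1)$, in which case $0<F<1$. Put $h_r=1-F^{2^{-r}}$. Lemma \ref{order} gives $H_{i-r,j}\le h_r$, and \eqref{bin} gives $b_{i-r,j}\le2^rb$. Since $h_{r-1}=2h_r-h_r^2$,
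\begin{equation}\label{tele}
\sum_{r\ge1}2^{r-1}h_r^2=\sum_{r\ge1}(2^rh_r-2^{r-1}h_{r-1})=-\log F-H.
\end{equation}
By \eqref{sums} and symmetry,
\begin{equation}\label{xy}
y\le b(-\log F-H),\qquad x\le b(-\log H-F).
\end{equation}
Now \eqref{balance} reads $z=F+(x-y)/b$, so $1+\log F\le z\le-\log H$.
\end{proof}

Define $\epsilon_1=1/e$ and $\epsilon_{k+1}=(1-\sqrt{1-\epsilon_k})^2$. Then $\epsilon_k\le\exp(-2^{k-1})$. Numerically, $\epsilon_2<0.043$, $\epsilon_3<0.00046$ and $\epsilon_4<10^{-7}$.

\begin{thm}\label{tails}
For all $t,k\ge1$, $0\le i\le t$ and $0<u<1$,
\[
\PP(W_t-W_t^*\ge k\mid W_t=i)\le\epsilon_k,\qquad
\PP(W_t-W_t^*\ge k+2\mid U=u)\le\epsilon_k.
\]
The same bounds hold for $W_t^*-W_t$.
\end{thm}

\begin{proof}
Lemma \ref{order}, applied at $(i,j-1)$, gives $\sqrt{F_{i+1,j-1}}+\sqrt{1-F_{i,j}}\le1$. Theorem \ref{sandwich} gives $F_{i,j}(a_{i,j})\le1/e$. By induction,
\begin{equation}\label{eps}
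F_{i+k-1,j-k+1}(a_{i,j})\le\epsilon_k\qquad(1\le k\le j+1).
\end{equation}
With $t=i+j$, the left side is $\PP(W_t^*<i\mid W_t=i+k-1)$. This proves the first bound.

For the second, let $i-1$ be the score deserved by $u$ and let $j=t-i$. We may assume $k<j$. The score is stochastically increasing in the strength: couple two players so that, whenever they are tied, the stronger wins if the weaker does. Therefore, with all quantities on the right taken at the threshold $a_{i,j}+b_{i,j}=a_{i+1,j-1}$,
\[
b_{i,j}\,\PP(W_t>i+k\mid U=u)\le x_{i+k,j-k}\le b_{i+k,j-k}F_{i+k,j-k}^2\le\epsilon_k\,x_{i,j}.
\]
Here we used \eqref{xy}, \eqref{eps} and the inequality $-\log(1-f)-f\le f^2$ for $f\le1/2$. At this threshold $F_{i,j}\ge1-1/e$, so \eqref{balance} and \eqref{xy} give
\[
x_{i,j}=y_{i,j}+b_{i,j}H_{i,j}\le-b_{i,j}\log F_{i,j}\le b_{i,j}.
\]
The bounds for $W_t^*-W_t$ follow by symmetry.
\end{proof}

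\subsection{Limit laws of the posterior strength}

\begin{thm}\label{limit}
There are distribution functions $G_\alpha$, $0\le\alpha\le1$, depending continuously on $\alpha$ in the supremum norm, such that
\[
\max_{i+j=t}\ \sup_{z}|G_{i,j}(z)-G_{i/t}(z)|\longrightarrow0\qquad(t\to\infty).
\]
Here $G_0(z)=\max\{0,1-e^{-z}\}$, $G_1(z)=\min\{1,e^{z-1}\}$, and for $0<\alpha<1$,
\begin{equation}\label{rde}
G_\alpha(z)=\alpha\,w\Bigl(G_\alpha\Bigl(\frac12+\frac{z}{2\alpha}\Bigr)\Bigr)
+(1-\alpha)\,\ell\Bigl(G_\alpha\Bigl(\frac12+\frac{z-1}{2-2\alpha}\Bigr)\Bigr).
\end{equation}
\end{thm}

\begin{proof}
The $G_{i,j}$ are $1$-Lipschitz, because $b_{i,j}F_{i,j}(u)=\PP(U\le u,W_{i+j}=i)$. With Theorem \ref{sandwich}, this makes the family relatively compact in the supremum norm. Let $G$ and $G'$ be limits along two sequences of states, each with $t\to\infty$ and $i/t\to\alpha$. We show that $G=G'$.

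Both functions are continuous and take a value in $(0,1)$ at $1/2$. It therefore suffices to prove $G(z)=G'(z)$ when both values lie in $(0,1)$. Fix such a $z$. Along each sequence use the threshold $u=a_{i,j}+b_{i,j}z$, which eventually lies in $(0,1)$.

(Case a) $\alpha=1$; the case $\alpha=0$ is symmetric. Put $f=G(z)$. We have $x_{i,j}/b_{i,j}\le\sum_{k\ge1}(j/i)^k\to0$. For fixed $r$, \eqref{rec} and \eqref{bin} give $F_{i-r,j}\to f^{2^{-r}}$ and $b_{i-r,j}/b_{i,j}\to2^r$. Moreover, the proof of Theorem \ref{sandwich} shows that in every state
\begin{equation}\label{dom}
b_{i-r,j}H_{i-r,j}^2\le b_{i,j}\,2^{-r}(\log F_{i,j})^2.
\end{equation}
Dominated convergence in \eqref{sums}, together with \eqref{tele}, yields $y_{i,j}/b_{i,j}\to-\log f-1+f$. Hence $z=1+\log f$ by \eqref{balance}, and the same holds for $G'$.

(Case b) $0<\alpha<1$. For any state put
\[
\tilde x_{i,j}=x_{i,j}+\tfrac12b_{i,j}F_{i,j}^2,\qquad \tilde y_{i,j}=y_{i,j}+\tfrac12b_{i,j}H_{i,j}^2=y_{i+1,j}.
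\]
The definition of $y$ gives
\begin{equation}\label{local}
\tilde y_{i,j}-\tilde y_{i-1,j}=\tfrac12b_{i,j}H_{i,j}^2,\qquad
\tilde y_{i,j-1}-\tilde y_{i-1,j}=b_{i,j}H_{i,j}.
\end{equation}
By \eqref{balance} and \eqref{xy}, in every state
\begin{equation}\label{tilde}
\tilde x-\tilde y=u-a-b/2,\qquad \tilde y\le b(\log F)^2,\qquad\tilde x\le b(\log H)^2.
\end{equation}
In particular, $\min(\tilde x,\tilde y)\le b$.

Now look back from $(i,j)$ to the state $(i-r,j-s)$, with $r,s\ge0$ fixed. By \eqref{bin},
\[
\frac{b_{i-r,j-s}}{b_{i,j}}\to\beta_{r,s}=(2\alpha)^r(2-2\alpha)^s,\qquad
\frac{u-a_{i-r,j-s}}{b_{i-r,j-s}}\to z_{r,s},
\]
where $z_{r,s}$ is the same for the two sequences. Passing to a subsequence, we may assume that for all $r,s$,
\[
F_{i-r,j-s}\to f_{r,s},\qquad \tilde x_{i-r,j-s}/b_{i,j}\to\xi_{r,s},\qquad\tilde y_{i-r,j-s}/b_{i,j}\to\eta_{r,s}.
\]
The limits are finite by \eqref{tilde}. Use primes for the second sequence. By \eqref{tilde},
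\[
D_{r,s}:=\eta_{r,s}-\eta'_{r,s}=\xi_{r,s}-\xi'_{r,s}.
\]
Subtracting the two limiting forms of \eqref{local}, we obtain
\begin{equation}\label{avg}
D_{r,s}=\bar f_{r,s}D_{r+1,s}+(1-\bar f_{r,s})D_{r,s+1},\qquad\bar f_{r,s}=\tfrac12(f_{r,s}+f'_{r,s}).
\end{equation}

We check that $K=\sup_{r,s}|D_{r,s}|$ is finite. If $\alpha=1/2$, then
\[
|D|=|\min(\xi,\eta)-\min(\xi',\eta')|\le1.
\]
If $\alpha>1/2$, every $\tilde y$ is at most $1-u$, and $(1-u)/b_{i,j}\le\sum_{k\ge0}(j/i)^k-z$ stays bounded. The case $\alpha<1/2$ is symmetric.

Put $\gamma=1-e^{-1/2}$, and suppose that $z_{r,s}\ge1/2$. By Theorem \ref{sandwich} and Lemma \ref{order}, both $f_{r+k,s}$ and $f'_{r+k,s}$ are at least $\gamma^{2^{-k}}$. Consequently, using \eqref{tilde},
\[
\prod_{k\ge0}\bar f_{r+k,s}\ge\gamma^2,\qquad |D_{r+k,s}|\le2^{-k}\beta_{r,s}(\log\gamma)^2\to0.
\]
Iterating \eqref{avg} in the first index gives $|D_{r,s}|\le(1-\gamma^2)K$. If $z_{r,s}\le1/2$, the same bound follows by using $1-f$, $\xi$ and the second index. Thus $K=0$. The second identity in \eqref{local} now gives $f_{0,0}=f'_{0,0}$, as required.

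We have shown that $G_{i,j}$ converges to one function $G_\alpha$ along every sequence with $t\to\infty$ and $i/t\to\alpha$. A diagonal argument gives continuity in $\alpha$, and compactness of $[0,1]$ then gives uniformity. Finally, \eqref{rde} is the limit of \eqref{rec}, rescaled by means of \eqref{bin}.
\end{proof}

The laws $G_0$ and $G_1$ show that both bounds in Theorem \ref{sandwich} are sharp. A typical player has $\alpha=1/2$, and this law can also be computed. Let $\phi(f)=1-\sqrt{1-f^2}$, and let $\phi_r$ be its $r$-th iterate.

\begin{thm}\label{central}
The function $G=G_{1/2}$ satisfies
\begin{equation}\label{pyth}
G(z)^2+\bigl(1-G(z-\tfrac12)\bigr)^2=1\qquad(z\in\mathbb R),
\end{equation}
and its inverse is
\[
G^{-1}(f)=f+\frac12\sum_{r\ge1}\bigl(\phi_r(f)^2-\phi_r(1-f)^2\bigr),\qquad0<f<1.
\]
\end{thm}

\begin{proof}
Let $R(z)=w(G(z))-\ell(G(z-\frac12))$. Since $2G=w(G)+\ell(G)$, equation \eqref{rde} says that $R(z+\frac12)=R(z)$. As $R$ vanishes at $-\infty$, it vanishes identically, which is \eqref{pyth}. With $f=G(z)$ it follows that
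\[
G(z-r/2)=\phi_r(f),\qquad1-G(z+r/2)=\phi_r(1-f).
\]
In particular $0<G<1$ everywhere, since this holds at $z=1/2$. As $i/t\to1/2$, the two displayed quantities are the limits of $F_{i,j-r}$ and $H_{i-r,j}$ at the threshold $a_{i,j}+b_{i,j}z$. Substitute \eqref{sums} into \eqref{balance}, divide by $b_{i,j}$, and pass to the limit, using \eqref{dom} and its symmetric form for domination.
\end{proof}

\begin{coro}\label{root}
For each $k\ge1$, both $\PP(W_t-W_t^*\ge k)$ and $\PP(W_t^*-W_t\ge k)$ tend to $\phi_{2k-1}(1/2)$. In particular,
\[
\PP(W_t=W_t^*)\to\sqrt3-1,\qquad\PP(|W_t-W_t^*|\ge2)\to2\phi_3(1/2)\approx8.1\times10^{-5}.
\]
\end{coro}

\begin{proof}
If $i/t\to1/2$ and $j=t-i$, then
\[
\PP(W_t-W_t^*\ge k\mid W_t=i)=F_{i,j}(a_{i-k+1,j+k-1})\to G(1-k).
\]
Since $G(1/2)=1/2$, this limit is $\phi_{2k-1}(1/2)$. It remains to use symmetry, the law of large numbers for $W_t$, and $\phi(1/2)=1-\sqrt3/2$.
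\end{proof}

\section{Errors of scores in the finite case}

Now let $N=2^t$ players with distinct strengths play $t$ rounds. In each round the players in each state are paired by a uniformly random perfect matching; rematches are allowed. State $(i,j)$ holds exactly $M_{i,j}=Nb_{i,j}$ players, an even number when $i+j<t$.

For $0\le J<t$ put $I=t-J$ and $u=a_{I,J}$. Call the best $N(1-u)=\sum_{k\le J}\binom tk$ players \emph{strong} and the others \emph{weak}. The strong players are those who deserve at least $I$ wins. In a given state, let $\hat F$ and $\hat H$ be the proportions of weak and strong players, and let $Q$ and $Q'$ be the numbers of weak--weak and strong--strong pairs. Exactly $Q$ weak players win there, and exactly $Q'$ strong players lose.

\begin{lemma}\label{conc}
There is a constant $C$ such that, with probability tending to one, the following hold for every $J$ and every state with $i+j<t$, where $M=M_{i,j}$.
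\begin{enumerate}[(i)]
\item $|Q-\frac M2\hat F^2|=|Q'-\frac M2\hat H^2|\le C(\hat F\hat H\sqrt{M\log t}+\log t)$.
\item Suppose $M\ge t^9$. If the state has at most $t^2$ weak players, then $Q=0$. If it has at most $t^2$ strong players, then $Q'=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the previous rounds. The equality in (i) holds because $Q-Q'=\frac M2(\hat F-\hat H)$, so for the bound we may assume $\hat F\le1/2$. With $v=M\hat F$ we have
\[
\EE Q=\frac{v(v-1)}{2(M-1)},\qquad0\le\frac M2\hat F^2-\EE Q\le1.
\]
Generate the matching by cutting a random ordering into consecutive pairs. Increasing functions of disjoint sets of coordinates of a randomly permuted vector are negatively associated \cite{JP}. Thus $Q$ is a sum of negatively associated indicators, and it obeys the Chernoff bound \cite{DR}
\[
\PP(|Q-\EE Q|\ge a)\le2\exp\bigl(-a^2/(2\EE Q+a)\bigr).
\]
For large $C$, statement (i) therefore fails with probability at most $2t^{-4}$. By Markov's inequality, (ii) fails with probability $O(t^{-5})$. There are at most $t^3$ choices of $J$ and the state.
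\end{proof}

To absorb the random error in (i), we compare the finite game with an infinite arena that sorts slightly worse. For $0\le\theta\le1/4$, redefine
\[
w(f)=f^2+\theta f^2(1-f)^2,\qquad\ell(f)=2f-w(f)=1-w(1-f).
\]
Then $0\le w'\le2$. In the \emph{$\theta$-arena}, a player of strength $s$ in state $(i,j)$ wins with probability $\frac12w'(F_{i,j}(s))$. Recursion \eqref{rec} and Lemma \ref{mass} hold unchanged, and $\theta=0$ is the original arena.

Let $\hat X_{i,j}$ be the number of weak players with at least $i$ wins after $i+j$ rounds of the finite game. Let $X_{i,j}=N\,\PP(U\le u,W_{i+j}\ge i)$ be its counterpart in the $\theta$-arena.

\begin{lemma}\label{compare}
Let $\delta\ge0$. If $Q\le\frac M2w(\hat F)+\delta$ in every state, then $\hat X_{i,j}\le X_{i,j}+t\delta$ for all $i+j\le t$. If $Q\ge\frac M2w(\hat F)-\delta$ in every state, then $\hat X_{i,j}\ge X_{i,j}-t\delta$.
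\end{lemma}

\begin{proof}
Put $E=\hat X-X$, so that $E_{0,j}=E_{i,-1}=0$. We have
\[
X_{i+1,j}=X_{i+1,j-1}+\tfrac12M_{i,j}w(F_{i,j}),\qquad M_{i,j}F_{i,j}=X_{i,j}-X_{i+1,j-1}.
\]
The same identities hold for $\hat X$ and $\hat F$, with $Q$ in place of $\frac12M_{i,j}w(F_{i,j})$. Under the first hypothesis, the mean value theorem gives some $\kappa\in[0,1]$ with
\[
E_{i+1,j}\le\kappa E_{i,j}+(1-\kappa)E_{i+1,j-1}+\delta.
\]
Induction on the round proves the first claim. The second is proved in the same way.
\end{proof}

\begin{thm}
In the finite game, the proportion of players who receive their deserved score tends to $\sqrt3-1$ in probability.
\end{thm}

\begin{proof}
Take $\theta=0$. By Lemmas \ref{conc} and \ref{compare}, with probability tending to one, $|\hat X-X|=O(t\sqrt N\log t)$ for all thresholds and states. The number of players whose actual and deserved scores both equal $i$ is a signed sum of at most four counts $\hat X$, where a count for the threshold $0$ or $1$ has no error. Summing over $i$ produces an error $o(N)$, and Corollary \ref{root} applies.
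\end{proof}

\begin{thm}\label{max}
Let $\Delta_t$ be the largest absolute error among the $2^t$ players, and let $\lambda=\log_2t$. Then
\[
\PP\bigl(\lambda-2\sqrt\lambda-7\le\Delta_t\le\lambda-2\sqrt\lambda+27\bigr)\longrightarrow1\qquad(t\to\infty).
\]
\end{thm}

\begin{proof}
The proof is given in Appendix A.
\end{proof}

The second term has the following informal explanation. Consider the players who deserve at most $J=t2^{-L}$ losses. Once they stop being the majority of their state, each further loss roughly squares their proportion, and they run out after about $\log_2J=\lambda-L$ such losses. A share of about $1/L$ of these losses would have been deserved anyway. The error is thus about $\lambda-L-\lambda/L$, which is largest at $L=\sqrt\lambda$.

Random pairing is essential. Number the players $0,\dots,N-1$ from the weakest, and in round $k$ pair the numbers that differ only in their $k$-th binary digit. Opponents always have equal records, yet player $N/2$ wins once while deserving at least $t/2$ wins.

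\section{Applications}

\subsection{Arenas with elimination}

In the infinite $m$-$n$ arena of \cite{ZS}, a run ends at $m$ wins or $n$ losses. Order the results as
\[
(0,n)<\dots<(m-1,n)<(m,n-1)<\dots<(m,0),
\]
and define the deserved result by allotting them in order of strength.

\begin{coro}
If $\min(m,n)\to\infty$, the probability that a player obtains exactly the deserved result tends to $1/2$.
\end{coro}

\begin{proof}
A result at least as good as $(m,j)$ has probability $S_{m,j}$. By \eqref{bin}, the strengths deserving $(m,j)$ form the upper half of the interval deserving the state $(m-1,j)$. The players who obtain $(m,j)$ are the winners of that state, so the proportion of them who deserve it is $G_{m-1,j}(1)^2-G_{m-1,j}(1/2)^2$. When $j/m\to1$, this tends to $3/4-1/4$ by Theorems \ref{limit} and \ref{central}. The results $(i,n)$ are symmetric. Finally, the result has the law of the exit point of a fair coin-tossing path \cite[Theorem 2.1]{ZS}, so the ratio of its coordinates tends to $1$ in probability.
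\end{proof}

\subsection{A test for fluctuations}

Zhang and Sun ask how one can tell whether an arena has fluctuations. Let $W_t$ and $W_t'$ be the scores of one player in two runs that are independent given the strength. Without fluctuations, Theorem \ref{tails} gives
\[
\PP(|W_t-W_t'|\ge5)\le4\epsilon_3<0.002,\qquad\PP(|W_t-W_t'|\ge9\mid U=u)<0.002
\]
for every $t$ and $u$. These rejection regions are valid for any number of rounds and any continuous distribution of strength.

\section{Conclusions}

An arena without fluctuations sorts its players into the available scores with an error that stays tight as the number of rounds grows. We have found the limit law of this error, the limit laws of the posterior strength, and the largest error among $2^t$ players up to an additive constant.

The constants in Theorem \ref{max} have not been optimized, and Theorem \ref{limit} comes without a rate of convergence. It would also be interesting to treat contests in which $p$ out of $q$ players win. The first step there is an analogue of \eqref{minimax}.

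\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{thm}{0}
\section*{Appendix A: Proof of Theorem \ref{max}}

The polynomial $w(\ell(f))-\ell(w(f))$ in $f$ and $\theta$ vanishes to second order at $f=0$ and is invariant under $f\mapsto1-f$. It is therefore $f^2(1-f)^2$ times a polynomial, and that polynomial equals $2$ when $\theta=0$. Fix $\theta\in(0,1/4]$ so small that \eqref{minimax} holds on $[0,1]$. Then Lemma \ref{order} holds in the $\theta$-arena, with the same proof. Below, $\PP$, $F$, $H$, $x$, $y$ and $X$ refer to this arena.

\begin{lemma}\label{decay}
Let $r\ge1$. If $S_{i,j}\le1-u$, then
\begin{equation}\label{up}
\PP(U\le u,\ W_{i+j+r}\ge i+r)\le5b_{i+r,j}\Bigl(\frac{i+1}{e(i+j+1)}\Bigr)^{2^{r-4}}.
\end{equation}
If $S_{i+1,j-1}\ge1-u$, then
\begin{equation}\label{down}
\PP(U>u,\ W_{i+j+r}\le i)\le5b_{i,j+r}\Bigl(\frac{j+1}{e(i+j+1)}\Bigr)^{2^{r-4}}.
\end{equation}
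\end{lemma}

\begin{proof}
By symmetry it suffices to prove \eqref{up}. We have $w(h)\le\frac54h^2$ and $\ell(h)\ge2h/(1+h)$. Lemma \ref{order} gives $H_{i,j}\ge\ell(H_{i-1,j})$, so each win at least doubles the odds $H/F$. Hence $H_{i-k,j}\le2^{-k}H_{i,j}/F_{i,j}$. By \eqref{sums} and symmetry, in every state
\[
y\le b(H/F)^2,\qquad x\le b(F/H)^2.
\]
In particular, $x+bF\le5bF$ whenever $F\le3/5$.

The hypothesis says that $u\le a_{i,j}$. By \eqref{balance}, in state $(i,j)$ we have $bF\le y$. Thus $F^3\le(1-F)^2$, and so $F\le3/5$. It follows that
\[
b_{i+1,j}F_{i+1,j}\le x_{i,j}+b_{i,j}F_{i,j}\le3b_{i,j}.
\]
Put $\mu=\frac54F_{i+1,j}$ and $p=(i+1)/(i+j+1)$. The last display gives $\mu\le8p$, and Lemma \ref{order} gives $\mu\le9/16$. Therefore $\mu^8\le(9/16)^7\,8p\le p/e$. Lemma \ref{order} also gives $\frac54F_{i+r,j}\le\mu^{2^{r-1}}$. Applying $x+bF\le5bF$ in state $(i+r,j)$ completes the proof.
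\end{proof}

\begin{lemma}\label{slope}
\begin{enumerate}[(i)]
\item If $1\le j<i$, then $S_{i-1,j-1}\le S_{i,j}$.
\item Let $t$ be large, $\sqrt t\le J<t/2$, $I=t-J$ and $L=\log_2(t/J)$. Let $k\ge0$ and $q\ge1$ be integers with $kq\le2\lambda$. Then $S_{I-kq,J-k}\ge S_{I,J}$ if $q\ge L+16$, and $S_{I-kq,J-k}\le S_{I,J}$ if $q\le L-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{bin},
\[
S_{i-q,j-1}-S_{i,j}=\frac{b_{i-1,j}}2\Bigl(\sum_{h=0}^{q-1}\frac{b_{i-1-h,j-1}}{b_{i-1,j}}-1\Bigr).
\]
For $q=1$ the sum is $2j/(i+j-1)$, which proves (i).

For (ii), apply the identity $k$ times, starting at $(I,J)$, and put $p=J/t=2^{-L}$. All indices stay within $O(\lambda)$ of $(I,J)$. By \eqref{bin}, each sum is therefore
\[
(1+o(1))\,A,\qquad A=2p\sum_{h=0}^{q-1}(2-2p)^h,
\]
uniformly in $J$, $k$ and $q$. If $q\le L-2$, then $A\le2p\,2^q\le1/2$. Suppose $q\ge L+16$. If $p\ge1/16$, then $A\ge2pq\ge2$. If $p<1/16$, the term $h=\lceil L\rceil+1$ alone gives $A\ge4(1-p)^{L+2}\ge2$.
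\end{proof}

\begin{proof}[Proof of Theorem \ref{max}]
Assume that $t$ is large and that the conclusions of Lemma \ref{conc} hold. The rest of the argument is deterministic. Lemma \ref{conc}(i) and the arithmetic--geometric mean inequality give $Q\le\frac M2w(\hat F)+O(\log t)$. By Lemma \ref{compare},
\begin{equation}\label{transfer}
\hat X_{i,j}\le X_{i,j}+O(t\log t).
\end{equation}
The number of strong players with fewer than $i$ wins after $i+j$ rounds is $\hat X_{i,j}+N(S_{I,J}-S_{i,j})$, and the same identity holds in the $\theta$-arena. So the analogue of \eqref{transfer} holds for these numbers too.

Call a state \emph{large} if $M_{i,j}=2^{t-i-j}\binom{i+j}{j}\ge t^9$.

\medskip
\noindent\emph{Upper bound.} Put $d=\lceil\lambda-2\sqrt\lambda\rceil+25$. We show that, for every $J$, strong players lose at most $J+d+1$ games and weak players win at most $I+d$ games. This gives $\Delta_t\le d+1$. Symmetry exchanges the two statements and replaces $J$ by $t-1-J$, so we may assume $J<t/2$.

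(Case a) Strong players. Put $J'=J+d+1$. If $J<\sqrt t$, let $k=0$. Otherwise let $q=\lceil L\rceil+16$ and $k=\lfloor d/q\rfloor$, with $L$ as in Lemma \ref{slope}. Since $S$ decreases in its first index, that lemma gives
\[
S_{I-d,J-k}\ge S_{I,J}=1-u.
\]
Let $r=d+k$. We claim that $2^{r-4}\ge J'$. This is clear if $J<\sqrt t$. Otherwise, using $\sqrt d\ge\sqrt\lambda-1$,
\[
r+L\ge d+\frac dq+q-18\ge d+2\sqrt d-18\ge\lambda+5,
\]
so that $2^{r-4}\ge2J\ge J'$.

Apply \eqref{down} at $(i,j)=(I-d-1,J-k+1)$. Here $j+r=J'$, $i+J'=t$ and $(j+1)/(i+j+1)\le J'/t$. Hence
\[
N\,\PP(U>u,\ W_t\le t-J')\le5\binom t{J'}\Bigl(\frac{J'}{et}\Bigr)^{J'}\le5.
\]
By \eqref{transfer}, at most $t^2$ strong players ever reach $J'$ losses.

Every state $(i',J')$ is large. Indeed, $10\le J'\le2t/3$, so its size is at least $2^{t/6}$ if $i'\le t/6$, and at least $\binom{i'+10}{10}\ge t^9$ otherwise. By Lemma \ref{conc}(ii), no strong player loses in any of these states.

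(Case b) Weak players. We may assume $J>d$. Lemma \ref{slope}(i) gives $S_{I-d,J-d}\le1-u$. By \eqref{up} with $r=2d$,
\[
X_{I+d,J-d}\le5N\exp(-2^{2d-4})\le5.
\]
Thus at most $t^2$ weak players ever reach $I+d$ wins, and none of them wins in a large state $(I+d,j)$.

Put $i_1=t-\lceil10\lambda\rceil$. States with $i\ge t/2$ and $j\ge10$ are large, and so are states with $i\le i_1$ and $j\le9$. It remains to show that no weak player enters a state with $i>i_1$ and $j\le9$. With $r=\lceil2\lambda\rceil$,
\[
NS_{i_1-r,9}\le2^{t-i_1+r}\cdot10t^9\le40t^{21}\le\binom t{22}\le N(1-u).
\]
By \eqref{up}, $X_{i_1,9}\le5N\exp(-t^2/16)\le5$. Hence each of the large states $(i_1,j)$, $j\le9$, contains at most $t^2$ weak players, and none of them wins there. This proves the upper bound.

\medskip
\noindent\emph{Lower bound.} Now put
\[
q=\lceil\sqrt\lambda\rceil-2,\qquad J=\lfloor t2^{-q-2}\rfloor,\qquad d=\lfloor\lambda-2\sqrt\lambda\rfloor-6,\qquad k=\Bigl\lceil\frac{d+6}q\Bigr\rceil,
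\]
and let $p=J/t$ and $s=d+k$. Then $k\le\sqrt\lambda+1$, so $s\le\lambda-\sqrt\lambda-5$ and $2^s\le J/8$.

Consider the states $(I-d,J-k+\sigma)$ for $0\le\sigma\le s$. Write $M_\sigma$ for their sizes and $h_\sigma$ for their proportions of strong players. Each of these states has at least $t/2$ wins and between $J/2$ and $2J$ losses. By $\binom{i+j}{j}\ge(i/j)^j$ and \eqref{bin},
\begin{equation}\label{sizes}
M_\sigma\ge(4p)^{-J/2},\qquad M_\sigma/M_{\sigma+1}\ge p\quad(\sigma<s).
\end{equation}
Lemma \ref{slope}(ii) gives $S_{I-d-6,J-k}\le S_{I-kq,J-k}\le1-u$. By \eqref{up} with $r=6$, \eqref{transfer} and \eqref{sizes}, we have $1-h_0\le5e^{-4}+o(1)$. In particular $h_0\ge1/2$.

We prove by induction that $\frac p4h_\sigma\ge(p/8)^{2^\sigma}$. This holds for $\sigma=0$. If it holds for some $\sigma<s$, then
\[
M_\sigma h_\sigma^2\ge(4p)^{-J/2}(p/8)^{J/4}=(128p)^{-J/4}\ge2^{J/4}\gg\log t.
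\]
By Lemma \ref{conc}(i), at least $M_\sigma h_\sigma^2/4$ strong players lose in this state. By \eqref{sizes}, $h_{\sigma+1}\ge\frac p4h_\sigma^2$, which completes the induction.

In particular $h_s>0$. Some player who deserves at least $I$ wins therefore finishes in state $(I-d,J+d)$, and $\Delta_t\ge d\ge\lambda-2\sqrt\lambda-7$.
\end{proof}

\end{document}
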